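# Nonlinear Regression without a Sufficient Decrease Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marquardt's method and the Gauss-Newton method with step halving are commonly programmed to accept any step that lowers the sum of squares, although their convergence theory requires a sufficient decrease. We show that the requirement is generically superfluous. Take a $C^3$ model with $p$ parameters and $n>p$ observations. After almost every polynomial perturbation of the model, every run of Marquardt's method that stays in a compact set converges R-linearly to a stationary point, and sufficient decrease holds automatically over every $p+1$ consecutive iterations. For three classes of unperturbed models satisfying a linear independence condition, and for almost all observations, such a run can fail only by permuting the terms of the model forever. This failure does occur. For an unresolved pair of Gaussian peaks, an open set of starting points and small initial damping, its probability stays bounded away from zero as the noise tends to zero.

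## 1. Introduction

We consider the problem

$$\underset{\theta\in\Theta}{\text{minimize}}\quad s(\theta)\equiv\|y-f(\theta)\|^2, \tag{1.1}$$

in which $y\in E^n$ holds the observations, $\Theta$ is an open subset of $E^p$, and the model $f:\Theta\to E^n$ is of class $C^3$. An iterative method must decide whether to move from $\theta$ to a trial point $\theta^+$. It may ask for *simple decrease*,

$$s(\theta^+)<s(\theta), \tag{1.2}$$

or for *sufficient decrease* with a fixed $\beta\in(0,1)$,

$$s(\theta^+)\le s(\theta)+\beta\, s'(\theta)(\theta^+-\theta). \tag{1.3}$$

Meyer [1] proved global convergence of his Modified Damped Least Squares (MDLS) method under (1.3). He observed that a finite computation cannot distinguish (1.2) from (1.3) with a small $\beta$, but that (1.2) alone does not guarantee convergence. Theory and practice remain divided on this point. The convergence theorems assume (1.3) or a ratio test, while Marquardt's algorithm [2] and its textbook versions ask only for a decrease. We ask how large a set of problems is affected by the difference.

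Section 2 describes the methods. All of our convergence statements concern runs that remain in a compact subset of $\Theta$, and they hold for every starting point.

Section 3 treats almost all models. For $n>p$, after almost every polynomial perturbation of $f$, the iterates of Marquardt's method satisfy

$$s(\theta^{i+p+1})\le s(\theta^i)-\beta\|s'(\theta^i)\|^2 \tag{1.4}$$

for some $\beta>0$, although this is never tested, and they converge R-linearly. No hypothesis is made on the rank of the Jacobian or on the size of the residual. The convergence statement extends to steepest descent and modified Newton methods for general objective functions.

In Section 4 the model is fixed and only $y$ is generic. We treat models with a scale factor, and sums of like terms whose amplitudes are fixed or are eliminated by variable projection. Under a linear independence condition, the only obstruction that survives is *label switching*: the iterates approach a non-stationary fit and reorder its terms at every step.

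Section 5 verifies the independence condition for the thermistor and Gaussian peak models of [1] and for exponentials, given enough observations at generic settings. It then shows that label switching can have a probability that does not vanish with the noise.

As in [1], gradients are row vectors and other vectors are columns. We put

$$e=f-y,\qquad F=f'^Tf',\qquad H=\tfrac12 s''=F+\sum_{\ell}e_\ell f_\ell'',$$

so that $s'=2e^Tf'$. The diagonal part of $F$ is $D$. "Null" and "almost every" refer to Lebesgue measure.

A set has *dimension at most $d$* if it is a countable union of Lipschitz images of subsets of $E^d$. This agrees with the usual dimension for manifolds and semialgebraic sets, and it is not increased by locally Lipschitz maps. A subset of $E^N$ of dimension less than $N$ is null. The zero set of an analytic function of $N$ variables that vanishes on no open set has dimension at most $N-1$.

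## 2. Iterative Methods Based on Simple Decrease

The trial points of all the regression methods considered here solve

$$\bigl(F(\theta)+\lambda W(\theta)\bigr)(\theta^+-\theta)=-\gamma f'(\theta)^Te(\theta). \tag{2.1}$$

Here $\lambda\ge0$ is the damping factor, $\gamma$ is the step-length factor, and either $W=D$ throughout or $W=I$ throughout. Damping is due to Levenberg [3], and its familiar control is due to Marquardt [2]. Constants $\lambda_*>0$ and $\nu>1$ are fixed from now on.

**Marquardt's Method**

1) With $\gamma=1$, solve (2.1) at $\theta^i$ for $\lambda=\lambda_{i-1}/\nu,\ \lambda_{i-1},\ \nu\lambda_{i-1},\dots$ until (1.2) holds. (Initially $\lambda_{-1}=\lambda_*$.)

2) Let $\lambda_i$ be the successful factor and $\theta^{i+1}$ the successful trial point.

With $W=D$ and $\nu=10$ this is the scheme of *Numerical Recipes* [4]. Acceptance by (1.2) also continues in recent software [5].

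**Halving Method**

1) Choose $\lambda_i$ equal to $0$ or to $\lambda_*\nu^j$ with $j$ an integer, by any rule that keeps $\{\lambda_i\}$ bounded.

2) Solve (2.1) at $\theta^i$ for $\gamma=1,\frac12,\frac14,\dots$ until (1.2) holds.

3) Let $\gamma_i$ be the successful factor and $\theta^{i+1}$ the successful trial point.

This is MDLS with (1.2) in place of (1.3). For $\lambda_i\equiv0$ it is the step halving form of Hartley's method [6, 7]. In both methods a trial point outside $\Theta$ is rejected. If a stationary point is reached, we regard it as repeated forever.

It is classical that (1.2) permits convergence to a cycle of non-stationary points [8, Section 6.3], and Yuan [9] gave a related example for trust region methods. The convergence theorems of Meyer [1], Osborne [10], Moré [11], and Bergou, Diouane and Kungurtsev [12] accordingly strengthen the acceptance test. Simple decrease is known to suffice in pattern search [13], where the iterates lie on a lattice, but the points generated by (2.1) have no such structure. Cortild and Cartis [14] have recently studied randomly perturbed problems, including the Gauss-Newton method with an Armijo search. Their perturbations serve to improve conditioning. We know of no earlier generic convergence theorem for the two methods above.

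Only a few features of the methods will matter. Let

$$\mathcal G=\bigl(\{0\}\cup\{\lambda_*\nu^j: j\in\mathbb Z\}\bigr)\times\{1,\tfrac12,\tfrac14,\dots\}.$$

We write $\theta\to\theta^+$, and call $\theta^+$ a *successor* of $\theta$, if (2.1) holds for some $(\lambda,\gamma)\in\mathcal G$. The matrix in (2.1) is allowed to be singular. Note that $\theta\to\theta$ if and only if $\theta$ is stationary.

A *descent sequence* is a sequence $\{\theta^i\}$ in a compact set $C\subset\Theta$ such that $s(\theta^i)$ is nonincreasing and consecutive terms satisfy (2.1) with factors in a compact set $\mathcal G_0\subset\mathcal G$.

**Lemma 1:** A run that remains in a compact set $C\subset\Theta$ is a descent sequence, provided that $W$ is positive definite on $C$ (Marquardt's method) or that $F$ is positive definite on $C$ (halving method).

**Proof:** There is an $L$ with $s(\theta+\Delta)\le s(\theta)+s'(\theta)\Delta+L\|\Delta\|^2$ for $\theta\in C$ and all sufficiently small $\Delta$. If $(F+\lambda W)/\gamma\succeq cI$, the step $\Delta$ given by (2.1) satisfies

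$$\|\Delta\|\le\|s'(\theta)\|/(2c),\qquad s'(\theta)\Delta\le-2c\|\Delta\|^2 .$$

A nonzero step is therefore accepted once $c$ exceeds a constant depending only on $C$. This bounds $\lambda_i$ above in the first method and $\gamma_i$ below in the second. ∎

Let $\Omega$ be the set of accumulation points of a descent sequence. Monotonicity, and passage to the limit in (2.1) along subsequences, give the following property:

$$s\text{ is constant on }\Omega,\text{ and every point of }\Omega\text{ has a successor in }\Omega. \tag{2.2}$$

## 3. Convergence for Almost All Models

A path $\theta_0\to\theta_1\to\cdots$ with prescribed factors has $p$ degrees of freedom, and each step along which $s$ stays constant uses up one of them. A closed path has none. We make this count rigorous by an elementary form of multijet transversality [15], using polynomial perturbations as Sauer, Yorke and Casdagli [16] did in their embedding theorems.

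**Lemma 2:** Let $Z$ be a set of dimension less than $R$. Let $A(v)$ be an $R\times M$ matrix of rank $R$ and $c(v)$ a vector, both locally Lipschitz in $v\in Z$. Then the set of $w\in E^M$ that satisfy $A(v)w=c(v)$ for some $v\in Z$ is null.

**Proof:** Where a given $R\times R$ minor of $A$ is nonzero, $w$ is a locally Lipschitz function of $v$ and of $M-R$ of its own components. The set therefore has dimension less than $M$. ∎

The *$r$-jet* of a mapping at a point is the list of its derivatives of orders $0,\dots,r$ there.

**Lemma 3:** Let $r\le2$ and $d\ge(r+1)m-1$. Consider tuples consisting of $m$ distinct points of $\Theta$ and an $r$-jet at each, and let $Z$ be a set of such tuples of codimension greater than $mp$. Then for almost every polynomial mapping $P$ of degree at most $d$, no tuple formed from jets of $e+P$ lies in $Z$.

**Proof:** The $r$-jets of $P$ at distinct points $\theta_1,\dots,\theta_m$ can be prescribed arbitrarily. Indeed, let $\ell_j$ be an affine function vanishing at $\theta_j$ but not at $\theta_1$. Multiplying $\prod_{j>1}\ell_j^{\,r+1}$ by a suitable polynomial of degree at most $r$ gives any jet at $\theta_1$ and zero jets at the other points.

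If the $m$ jets have $R$ coordinates in all, prescribing them is thus a linear system of rank $R$ for the coefficients of $P$. Since $Z$ has dimension less than $R$, Lemma 2 applies. ∎

**Theorem 1:** Let $f$ be of class $C^3$, let $n>p$, and let $y$ be given. For almost every polynomial mapping $P:E^p\to E^n$ of degree at most $2p+3$, the problem with model $f+P$ has the following properties.

(a) $D$ is positive definite on $\Theta$. If $n\ge2p$, so is $F$.

(b) For all compact $C\subset\Theta$ and $\mathcal G_0\subset\mathcal G$ there is a $\beta>0$ such that every descent sequence in $C$ with factors in $\mathcal G_0$ satisfies (1.4) for all $i$.

(c) Every descent sequence converges R-linearly to a stationary point.

**Proof:** All symbols refer to the perturbed problem, and $J$ denotes a possible value of its Jacobian. The $n\times p$ matrices with a zero column have codimension $n$. Those of rank $p-r$ have codimension $r(n-p+r)$. Hence (a) follows from Lemma 3 with $m=1$. The rest depends on two claims.

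*Claim A. For almost every $P$ there are no distinct points $\theta_1,\dots,\theta_m$ with a common value of $s$ such that either*

*(i) $2\le m\le p+1$ and each point has a successor among them, or*

*(ii) $m=p+2$ and $\theta_1\to\theta_2\to\cdots\to\theta_m$.*

There are countably many choices of the successor pattern and of the factors, so we fix one. The conditions are then semialgebraic in the points and their 1-jets $(e,J)$.

Fix the points and the common value $c$, and consider a point with a prescribed successor. If $J$ has rank $p-r$, then (2.1) is either inconsistent or confines $e$ to an affine subspace of codimension $p-r$ and of positive dimension. The equation $\|e\|^2=c$ removes one further dimension. The admissible jets at this point therefore have codimension at least

$$\min_r\,\bigl[\,r(n-p+r)+(p-r)+1\,\bigr]=p+1 .$$

At the last point in case (ii) they have codimension at least $1$.

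Now let $c$ vary. The total codimension is at least $m(p+1)-1$ in case (i), and at least $(p+1)^2$ in case (ii). Both numbers exceed $mp$, and Lemma 3 proves the claim.

Claim A has this consequence:

$$\theta_0\to\cdots\to\theta_{p+1}\ \text{ and }\ s(\theta_0)=\dots=s(\theta_{p+1})\quad\Longrightarrow\quad s'(\theta_0)=0. \tag{3.1}$$

For by (ii) there is a first index $m\le p+1$ at which a point is repeated. By (i), applied to $\theta_0,\dots,\theta_{m-1}$, we have $m=1$.

*Claim B. For almost every $P$, the matrices $F$ and $H$ are nonsingular at every stationary point. Moreover, at such a point there are no $x_0\ne0$ and $(\lambda_j,\gamma_j)\in\mathcal G$ for which*

$$x_{j+1}=x_j-\gamma_j(F+\lambda_jW)^{-1}Hx_j,\qquad x_{j+1}^THx_{j+1}=x_j^THx_j\qquad(0\le j<p). \tag{3.2}$$

Fix the factors, and regard $F$ and $H$ as independent symmetric matrices. The differences $Q_j=x_{j+1}^THx_{j+1}-x_j^THx_j$ are $p$ quadratic forms in the $p$ components of $x_0$. Their resultant is a polynomial in their coefficients that vanishes exactly when they have a common nonzero complex root [17, Chapter 3]. It is a rational function of $(F,H)$, defined whenever $F$ is positive definite.

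To see that this function is not identically zero, take $F=I$ and $H=\operatorname{diag}(h_1,\dots,h_p)$. With $t_j=\gamma_j/(1+\lambda_j)$ we obtain

$$Q_j=\sum_{l=1}^p q_j(h_l)\,x_{0l}^2,\qquad q_j(h)=-t_jh^2(2-t_jh)\prod_{r<j}(1-t_rh)^2 .$$

The polynomials $q_j$ have distinct degrees, so the $h_l$ can be chosen to make $[q_j(h_l)]$ nonsingular. The only common root is then $x_0=0$.

Let $\Pi(F,H)$ be the numerator of the resultant multiplied by $\det F\det H$. It is a nonzero polynomial. By Lemma 3 it suffices to show that the 2-jets with $J^Te=0$ and $\Pi=0$ have codimension at least $p+1$.

The jets with $e=0$ have codimension $n\ge p+1$. For fixed $e\ne0$, the equation $J^Te=0$ defines a linear space of codimension $p$. On this space $F=J^TJ$ takes every positive definite value, because $n-1\ge p$, and $H-F$ independently takes every symmetric value. Thus $\Pi=0$ removes one further dimension, and Claim B follows.

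Suppose now that (b) fails. Then there is a sequence of segments $\theta_0,\dots,\theta_{p+1}$, taken from descent sequences in $C$, with $s'(\theta_0)\ne0$ and

$$\bigl(s(\theta_0)-s(\theta_{p+1})\bigr)/\|s'(\theta_0)\|^2\longrightarrow0. \tag{3.3}$$

We may assume that the points and the factors converge. By (3.1) the limit $\theta^*$ of $\theta_0$ is stationary.

Put $\rho=\|\theta_0-\theta^*\|$, and assume also that $(\theta_0-\theta^*)/\rho$ tends to a unit vector $x_0$. Since $F(\theta^*)$ is positive definite, linearization of (2.1) shows that $(\theta_j-\theta^*)/\rho$ tends to the vector $x_j$ given by the recursion in (3.2). Consequently

$$s(\theta_j)=s(\theta^*)+\rho^2\bigl(x_j^THx_j+o(1)\bigr).$$

These values are nonincreasing in $j$, and by (3.3) their total decrease is $o(\rho^2)$. Hence (3.2) holds, contrary to Claim B. This proves (b).

By (b), $s'(\theta^i)$ tends to zero along any descent sequence. Its accumulation points are therefore stationary and have the same value. By Claim A(i) with $m=2$ there is only one, say $\theta^*$.

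Let $d_i=s(\theta^i)-s(\theta^*)\ge0$. Since $H(\theta^*)$ is nonsingular, there is a $c>\beta$ such that both $d_i$ and $\|\theta^i-\theta^*\|^2$ are at most $c\|s'(\theta^i)\|^2$ for large $i$. Then (1.4) gives

$$d_{i+p+1}\le(1-\beta/c)\,d_i,\qquad \|\theta^i-\theta^*\|^2\le(c/\beta)\,d_i ,$$

which proves (c). ∎

By (a) and Lemma 1, conclusions (b) and (c) apply to every run of Marquardt's method that stays in a compact subset of $\Theta$. They apply to such runs of the halving method if $n\ge2p$, or if the Jacobian has full rank on that subset. Summing (1.4) also shows that a point with $\|s'\|\le\epsilon$ is reached in $O(\epsilon^{-2})$ iterations, uniformly over the runs in a given compact set with a given bound on the damping factors.

The least squares form is not needed for convergence. The next theorem covers steepest descent ($B=I$) and modified Newton methods.

**Theorem 2:** Let $s$ be any $C^3$ function on $\Theta$. Let $B(\theta,S)$ be a positive definite matrix that is locally Lipschitz in $\theta$ and in the symmetric matrix $S$. For a polynomial $P$ put $\tilde s=s+P$, and consider the iteration

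$$\theta^+=\theta-\gamma\,B\bigl(\theta,\tilde s''(\theta)\bigr)^{-1}\tilde s'(\theta)^T,$$

where $\gamma$ is the first of $1,\frac12,\frac14,\dots$ that lowers $\tilde s$. For almost every $P$ of degree at most $3p+5$, every run that remains in a compact subset of $\Theta$ converges to a stationary point of $\tilde s$.

**Proof:** The argument of Lemma 1 bounds $\gamma$ below, so (2.2) holds with the present notion of successor. For fixed $\gamma$, the gradient at a point is a locally Lipschitz function of the point, its successor and its Hessian. Equality of the $m$ function values imposes $m-1$ further conditions. These are the codimensions found in Claim A, which therefore follows from Lemma 3 applied to the 2-jets of $\tilde s$. By (3.1) all accumulation points are stationary, and by Claim A(i) there is only one. ∎

## 4. Convergence for Almost All Observations

In applications the model is prescribed, and chance enters only through $y$. This is a much smaller family of perturbations, and it preserves every symmetry of the model.

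Let $U\subset E^q$ be open, and let $k:U\to E^n$ be analytic. We call the points of $U$ *positions*. We say that $k$ is *$N$-independent* if, for any $N$ distinct positions $b$, the $N(q+1)$ columns of the matrices $[k(b),k'(b)]$ are linearly independent. This is a first-order form of the strong identifiability used in the theory of mixtures [18]. Three models will be built from $k$.

a) *Scaled model.* Here $f(a,b)=a\,k(b)$ with $a\ne0$. We set $K=1$, and $p=q+1$.

b) *Sum with fixed amplitudes.* Here $f(b_1,\dots,b_K)=\sum_jk(b_j)$ on $U^K$, and $p=Kq$.

c) *Sum with eliminated amplitudes.* Here $f=\Phi a$, where $\Phi=[k(b_1),\dots,k(b_K)]$ and $a=(\Phi^T\Phi)^{-1}\Phi^Ty$, as in variable projection [19]. The parameters are the positions, so $p=Kq$. The set $\Theta$ consists of the $K$-tuples of distinct positions for which every $a_j\ne0$. Following Kaufman [20], we replace $f'$ in (2.1), in $F$ and in $D$ by

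$$J=\bigl(I-\Phi(\Phi^T\Phi)^{-1}\Phi^T\bigr)\,[\,a_1k'(b_1),\dots,a_Kk'(b_K)\,].$$

The identity $s'=2e^TJ$ remains exact, so Lemma 1 still holds.

If $k$ is $K$-independent, then $W$ is positive definite in all three models. So is $F$, except at coincident positions in b). Lemma 1 therefore applies to these models.

We say that a sequence *switches labels* if none of its accumulation points is stationary, and every accumulation point of $(\theta^i,\theta^{i+1})$ is a pair of different arrangements of one fixed $K$-tuple of positions.

**Theorem 3:** Let $k$ be $K(p+2)$-independent. Then for almost every $y\in E^n$ the following statements hold.

(i) In model a), every descent sequence converges to a stationary point.

(ii) In models b) and c), the accumulation points of any descent sequence are rearrangements of one another. Hence the fitted values converge, and either every accumulation point is stationary or the sequence switches labels.

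**Proof:** We exclude countably many null sets of $y$, one for each finite pattern of coincidences among positions and each choice of factors. In each count below, the pattern and the factors are fixed.

*Models b) and c).* Consider finitely many points whose distinct positions are $b^1,\dots,b^N$, where $N\le K(p+2)$. Introduce the unknowns

$$v=(b^1,\dots,b^N,\psi_1,\dots,\psi_N)\in E^{N(q+1)},$$

tied to the observations by

$$k(b^l)^Ty=\psi_l\qquad(1\le l\le N). \tag{4.1}$$

At each of the points, the amplitudes, $f$, $F$ and $W$ are analytic functions of $v$. If $b^l$ occurs in a point that has a successor among the given points, then the corresponding block of (2.1), divided by the nonzero amplitude, has the form

$$k'(b^l)^Ty=c_l(v) \tag{4.2}$$

with $c_l$ analytic. If this applies to $N_0$ positions, then (4.1) and (4.2) are $N+N_0q$ independent linear equations for $y$.

The quantity $s-\|y\|^2$ at each point is also an analytic function of $v$. It equals $\|f\|^2-2f^Ty$ in b), and $-(\Phi^Ty)^T(\Phi^T\Phi)^{-1}\Phi^Ty$ in c). In both cases

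$$\frac{\partial}{\partial\psi_l}\bigl(s-\|y\|^2\bigr)=-2\times(\text{total amplitude of the position }b^l\text{ at that point}). \tag{4.3}$$

This derivative is nonzero exactly when $b^l$ occurs in the point.

By (2.2), any $\theta_0\in\Omega$ begins an infinite path $\theta_0\to\theta_1\to\cdots$ in $\Omega$. Call an index $i\ge1$ *new* if $\theta_i$ contains a position that has not occurred earlier.

Suppose that there are at least $p+1$ new indices, and cut the path at the $(p+1)$st. Then $N\le K(p+2)$ and $N_0\ge N-K$. By (4.3), the $p+1$ equations $s(\theta_i)=s(\theta_0)$, $i$ new, have a Jacobian containing a nonsingular triangular block. They confine $v$ to a manifold of dimension

$$N(q+1)-p-1<N+N_0q .$$

By Lemma 2 this happens only for a null set of $y$. We may therefore assume that every such path visits finitely many points, with at most $K(p+1)$ positions in all.

Next consider a finite set of points with a common value of $s$ and at most $K(p+2)$ positions, in which every point has a successor. Here $N_0=N$. If two of the points are not rearrangements of each other, then by (4.3) the equality of their values is an equation in $v$ with nonzero gradient. It confines $v$ to dimension $N(q+1)-1$, and Lemma 2 again gives a null set.

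Applied to the points of one path, this shows that all of them are rearrangements of $\theta_0$. Applied next to the union of two paths, which has at most $2K$ positions, it shows that any two points of $\Omega$ are rearrangements of each other. By symmetry, all of these points are stationary or none is. In the latter case none is its own successor, so the sequence switches labels. This proves (ii).

*Model a).* Let $\theta_i=(a_i,b_i)$ be a path in $\Omega$. The step from $\theta_i$ prescribes $k(b_i)^Ty$ and $k'(b_i)^Ty$ as analytic functions of $(\theta_i,\theta_{i+1})$. Hence $m\le p+2$ steps from distinct positions give $mp$ independent linear equations for $y$.

Put

$$g_i=\|k(b_i)\|^2,\qquad \kappa_i=\frac{2(g_i+\lambda_iW_{11})}{\gamma_i}\ge2g_i,\qquad \chi_i=\frac{2\,k(b_i)^Tk'(b_i)(b_{i+1}-b_i)}{\gamma_i}.$$

Here $W_{11}$ is $g_i$ or $1$, so these quantities do not depend on the amplitudes. The first row of (2.1) reads

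$$2k(b_i)^Ty=(2g_i+\chi_i)a_i+\kappa_i(a_{i+1}-a_i). \tag{4.4}$$

It follows that

$$\|y\|^2-s(\theta_i)=V_i\equiv(g_i-\kappa_i+\chi_i)a_i^2+\kappa_ia_ia_{i+1}. \tag{4.5}$$

For $i\ge1$ the equation $V_i=V_0$ determines $a_{i+1}$ from the positions and the earlier amplitudes. Let $m\le\infty$ be the first index at which a position is repeated. There are four cases.

If $m=1$, then $b_1=b_0$, and (4.4) gives

$$0=s(\theta_1)-s(\theta_0)=(g_0-\kappa_0)(a_1-a_0)^2 .$$

Thus $\theta_1=\theta_0$, and $\theta_0$ is stationary.

If $m\ge p+2$, the points $\theta_0,\dots,\theta_{p+2}$ have $(p+3)p$ coordinates, of which $a_2,\dots,a_{p+2}$ are determined. This leaves $(p+2)p-1$ unknowns against $(p+2)p$ equations for $y$.

If $3\le m\le p+1$, the points $\theta_0,\dots,\theta_m$ have $mp+1$ free coordinates, of which $a_2$ and $a_3$ are determined. This leaves $mp-1$ unknowns against $mp$ equations.

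If $m=2$, then either $b_2=b_1$, and $a_2=a_1$ by the first case, or else $b_2=b_0$. In the latter event $s(\theta_2)=s(\theta_0)$ forces $a_2=a_0$ or $a_2=2k(b_0)^Ty/g_0-a_0$. By (4.4), each alternative makes $a_2$ a linear form in $(a_0,a_1)$ with coefficients analytic in $(b_0,b_1)$. So $V_0-V_1$ is a quadratic form in $(a_0,a_1)$, in which $a_0^2$ has the coefficient $g_0-\kappa_0+\chi_0$. This coefficient is affine in $b_1$ and is negative at $b_1=b_0$, so it vanishes on no open set. Therefore $V_0=V_1$ confines $(\theta_0,\theta_1)$ to dimension $2p-1$, against $2p$ equations.

By Lemma 2, only the first case occurs for almost every $y$. Every point of $\Omega$ is then stationary.

At a stationary point $a=k(b)^Ty/\|k(b)\|^2$, so two distinct stationary points have distinct positions. They impose $2p$ independent equations on $y$. Equality of their values means $a_0^2g_0=a_1^2g_1$, which leaves $2p-1$ unknowns. A last application of Lemma 2 shows that $\Omega$ is a single point. ∎

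In particular, a descent sequence for b) or c) converges to a stationary point if its compact set contains only one arrangement of each $K$-tuple. This is always so when $K=1$.

## 5. Some Representative Problems

Usually $k(b)$ has components $g(X_1,b),\dots,g(X_n,b)$, where the $X_i$ are the settings of an independent variable. The following lemma, an instance of an idea of Sontag [21], reduces $N$-independence to a property of the function $g$.

**Lemma 4:** Let $g$ be analytic on $\mathcal I\times U$, where $\mathcal I$ is an open interval. Suppose that, for any $N$ distinct positions $b$, the $N(q+1)$ functions $g(\cdot,b)$ and $\partial g(\cdot,b)/\partial b_j$ are linearly independent. If $n\ge(2q+1)N$, then $k$ is $N$-independent for almost every $(X_1,\dots,X_n)\in\mathcal I^n$.

**Proof:** Suppose that at some $N$ distinct positions the $n\times N(q+1)$ matrix has rank $r<N(q+1)$. Choose a nonzero $r\times r$ minor and one further column. For each of the other $n-r$ rows the bordered determinant vanishes.

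As a function of that row's setting, the determinant is a nontrivial combination of the independent functions. So it, or one of its derivatives, has a simple zero there. By the implicit function theorem, the setting is given by one of countably many local analytic functions of the positions and of the $r$ settings in the minor. The exceptional settings therefore have dimension at most $Nq+r<n$. ∎

### Thermistor Problem

The thermistor model of [1] is a scaled model with $g(X,b)=\exp\bigl(b_1/(X+b_2)\bigr)$. We take $X>0$, $b_1\ne0$ and $b_2>0$.

A linear relation among the functions in Lemma 4 extends to complex $X$. In the variable $w=1/(X+b_2)$, the terms with a given $b_2$ form a sum of polynomials times distinct exponentials $e^{b_1w}$. This entire function is bounded near $w=\infty$, since the remaining terms are regular at $X=-b_2$. It is therefore constant. As every $b_1\ne0$, all its coefficients vanish.

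Theorem 3(i) thus applies for almost every choice of $n\ge25$ temperatures. (The particular data set in [1] has only 16.)

### Exponential and Spectroscopic Problems

Let $g(X,b)=e^{bX}$. A nontrivial sum $\sum_{l=1}^N(c_l+d_lX)e^{b^lX}$ with distinct exponents has at most $2N-1$ real zeros, by Rolle's theorem and induction. Hence Theorem 3 applies to *every* set of $n\ge2K(p+2)$ distinct settings. The same is true of peaks of known width, $g(X,b)=\exp(-(X-b)^2)$, which differ from exponentials by nonzero factors depending on $X$ alone and on $b$ alone.

For peaks of unknown width take $g(X,b)=\exp\bigl(-((X-b_1)/b_2)^2\bigr)$ with $b_2>0$. The functions in Lemma 4 are nonzero multiples of $g$, $(X-b_1)g$ and $(X-b_1)^2g$. At distinct positions they are independent, as their rates of decay for $X\to\infty$ show. Theorem 3 applies for almost every choice of $n\ge5K(p+2)$ settings.

### Unresolved Doublet Problem

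It remains to show that label switching cannot be removed from Theorem 3. Let $k(b)$ have components $\exp(-(X_i-b)^2)$, where the $n\ge3$ settings are distinct and symmetric about $0$. We fit two equal peaks to data in which the peaks coincide:

$$f(b_1,b_2)=k(b_1)+k(b_2),\qquad y=f(0,0)+\epsilon\eta .$$

Here $\eta$ is a standard normal vector. For $n\ge16$ this model is covered by Theorem 3.

**Theorem 4:** There is a $\delta>0$ with the following property. Apply Marquardt's method, with $W=D$ and $\nu=10$, from a fixed point $(\mu_0+h_0,\ \mu_0-h_0)$, where

$$0<h_0^2<\delta,\qquad|\mu_0|<h_0^2,\qquad\lambda_*<\delta h_0^2 .$$

Let $\pi(\epsilon)$ be the probability that the iterates tend to a cycle of two non-stationary points $(b_1,b_2)$ and $(b_2,b_1)$. Then

$$\liminf_{\epsilon\downarrow0}\pi(\epsilon)>0 .$$

**Proof:** We follow the iterates until the squared separation of the peaks is of order $\epsilon$, and then show that they can be trapped at that scale. The vector $\eta$ is fixed until the last step.

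*1) Coordinates.* Write $b_{1,2}=\mu\pm h$. The method commutes with $h\mapsto-h$, so we may take $h_0>0$. We have $f=\varphi(\mu,h^2)$ with $\varphi$ analytic. The columns $2k'(0)$ and $k''(0)$ of $\varphi'(0)$ are nonzero, and they are orthogonal by the symmetry of the settings. Let $A_1,A_2$ be their squared norms, and let $A=\operatorname{diag}(A_1,A_2)$.

Put $\bar\epsilon=\epsilon\|\eta\|$. For small $\bar\epsilon$ the function $\|\varphi-y\|^2$, with its second argument allowed to be negative, has a local minimizer $(\mu^*,u^*)=O(\bar\epsilon)$ that depends analytically on $y$. Let $s^*$ be the minimum value. Then

$$u^*=-\epsilon\alpha+O(\bar\epsilon^{\,2}),\qquad \alpha=-k''(0)^T\eta/A_2 .$$

With $z=(\mu-\mu^*,\ h^2-u^*)^T$ we have

$$\varphi'^Te=\bigl(A+O(\|z\|+\bar\epsilon)\bigr)z,\qquad s-s^*=z^TAz\,\bigl(1+O(\|z\|+\bar\epsilon)\bigr). \tag{5.1}$$

In terms of $w=(\Delta\mu,\ 2h\Delta h)^T$, the trial step minimizes

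$$\|e+\varphi'w\|^2+\lambda\|k'(b_1)\|^2\Bigl(w_1+\frac{w_2}{2h}\Bigr)^2+\lambda\|k'(b_2)\|^2\Bigl(w_1-\frac{w_2}{2h}\Bigr)^2 . \tag{5.2}$$

*2) The approach.* Let $\tau=h^2+(\lambda+\bar\epsilon)/h^2$, where $\lambda$ is the current damping factor. Suppose that $|\mu-\mu^*|\le h^2$ and that $\tau$ is small. Then (5.1) and (5.2) give $w=-z+O(\tau h^2)$ for the first trial, so that

$$h^+=\tfrac12h\,(1+O(\tau)),\qquad \mu^+-\mu^*=O(\tau h^2).$$

The value of $s-s^*$ falls from at least $A_2h^4(1-O(\tau))$ to $A_2h^4(\frac1{16}+O(\tau))$.

Choose $\delta$ so small that $\tau\le3\delta$ implies acceptance of the first trial, together with $|\mu^+-\mu^*|\le(h^+)^2$ and $\frac15<(h^+/h)^2<\frac13$. For small $\epsilon$ the run begins in this regime, and it stays there as long as $\bar\epsilon/h^2\le\delta$. At each such step $h^2$ and $\lambda/h^2$ are at least halved, and $\bar\epsilon/h^2$ is at least tripled. Summing the errors over steps $i_0,\dots,i-1$ of the regime gives

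$$2^ih_i=2^{i_0}h_{i_0}\exp O\bigl(2^{-i_0}+\bar\epsilon/h_i^2\bigr). \tag{5.3}$$

For $\epsilon=0$ it follows that $2^ih_i$ has a limit $c>0$. Define the integer $i(\epsilon)$ by

$$c_\epsilon\equiv c\,2^{-i(\epsilon)}/\sqrt\epsilon\in[1,2).$$

By (5.3) with $i_0=0$, the regime lasts at least until iteration $i(\epsilon)-L$, if the integer $L$ is large in terms of $\|\eta\|$. The first $i_0$ iterates are continuous in $\epsilon$. Letting $\epsilon\downarrow0$ and then $i_0\to\infty$ in (5.3), we obtain

$$h_{i(\epsilon)-L}/\sqrt\epsilon=2^Lc_\epsilon\bigl(1+O(4^{-L})+o(1)\bigr), \tag{5.4}$$

where $o(1)$ refers to $\epsilon\downarrow0$ with $L$ fixed.

*3) The limiting iteration.* Introduce the variables

$$x=\frac{\mu-\mu^*}{\epsilon},\qquad t=\frac h{\sqrt\epsilon},\qquad\Lambda=\frac{\lambda\|k'(0)\|^2}{A_2\,\epsilon}.$$

By (5.1) and (5.2), the trial map and the function $(s-s^*)/\epsilon^2$ extend analytically in $\sqrt\epsilon$ to $\epsilon=0$, for $t\ne0$ and $\Lambda\ge0$. They therefore converge in $C^1$ on compact sets. The limits are

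$$(x,t)\mapsto(0,T_\Lambda(t)),\quad T_\Lambda(t)=\frac{t\,(t^2+\Lambda-\alpha)}{2t^2+\Lambda},\qquad\text{and}\qquad\sigma(x,t)=A_1x^2+A_2(t^2+\alpha)^2 .$$

Assume that $\alpha>0$. A trial from $(0,t)$ strictly lowers $\sigma$ if $3t^2>\alpha-2\Lambda$, and strictly raises it if $3t^2<\alpha-2\Lambda$. In the first case it also lowers $\sigma$ from any $(x,t)$. Moreover,

$$T_0(\sqrt\alpha\cot\xi)=\sqrt\alpha\cot2\xi. \tag{5.5}$$

Let $\epsilon\downarrow0$ along any sequence. Pass to a subsequence, independent of $\eta$, on which $c_\epsilon$ tends to some $\bar c$ and the available value of $\Lambda$ in $[1,10)$ tends to some $\Lambda_0$. Each $\bar\Lambda=10^l\Lambda_0$, with $l$ an integer, is then a limit of available values $\Lambda_\epsilon$.

Suppose that, for some integer $j$,

$$\bar\xi\equiv2^j\sqrt\alpha/\bar c\in(\pi/3,\pi/2). \tag{5.6}$$

Write $t=\sqrt\alpha\cot\xi$. By (5.4), at iteration $i(\epsilon)-L$ we have

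$$\xi=2^{-L-j}\,\bar\xi\,\bigl(1+O(4^{-L})+o(1)\bigr).$$

At that iteration $|x|\le t^2$, and $\Lambda=O\bigl((4/10)^{i(\epsilon)}\bigr)$ tends to zero.

By (5.5), the next $L+j$ steps double $\xi$ in the limit. For large $L$ each starts from an angle below $\pi/3$, where $3t^2>\alpha$, so each first trial is accepted. Since $L$ is arbitrarily large, the iterate numbered $i(\epsilon)+j$ tends to

$$(0,\bar t),\qquad\bar t=\sqrt\alpha\cot\bar\xi,$$

and its current value of $\Lambda$ tends to zero.

*4) The trap.* Suppose in addition that, for a sufficiently small absolute constant $\omega$,

$$|\alpha/\bar\Lambda-\tfrac52|<\omega,\qquad|\bar t^{\,2}/\bar\Lambda-\tfrac15|<\omega. \tag{5.7}$$

The map $S=-T_{\bar\Lambda}$ has the fixed point $t_*=\bigl((\alpha-2\bar\Lambda)/3\bigr)^{1/2}$. When $\alpha=\frac52\bar\Lambda$ we have $t_*^2=\bar\Lambda/6$ and, with $u=t^2/\bar\Lambda$,

$$S'(t)=\frac{\frac32-6u-2u^2}{(1+2u)^2}\in\bigl(0,\tfrac14\bigr]\qquad\text{for }\tfrac16\le u\le\tfrac15 .$$

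Hence (5.7) implies that $t_*<\bar t$, and that on $[t_*,\bar t]$ we have $0<S'<\frac12$ and $3t^2<\alpha-2\Lambda$ for all $\Lambda\le\bar\Lambda/5$.

Starting from $(0,\bar t)$, the limiting iteration therefore always rejects the factors below $\bar\Lambda$ and accepts $\bar\Lambda$. The sign of $t$ alternates, and $|t|$ decreases strictly to $t_*$. All the comparisons are strict, and the rejections are uniform for $0\le\Lambda\le\bar\Lambda/5$. For small $\epsilon$ the actual iteration thus follows the limiting one for any fixed number of steps.

To control all later steps, let $S_\epsilon$ be the trial map with factor $\Lambda_\epsilon$, followed by the reflection $t\mapsto-t$. Its limit has derivative $\operatorname{diag}(0,\rho)$ at $(0,t_*)$, where $0<\rho<\frac12$. So $S_\epsilon$ has a fixed point $\zeta_\epsilon$ tending to $(0,t_*)$. The gradient of $\sigma$ at $(0,t_*)$ is $(0,d)$ with $d>0$. Consider the open sector

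$$\Sigma_\epsilon=\{\zeta_\epsilon+(v_1,v_2):\ |v_1|<v_2<r\}.$$

On it, $S_\epsilon$ sends $\zeta_\epsilon+(v_1,v_2)$ to $\zeta_\epsilon+(0,\rho v_2)$, and it changes $(s-s^*)/\epsilon^2$ by $-d(1-\rho)v_2$. The errors in both statements are arbitrarily small multiples of $v_2$ when $r$ and $\epsilon$ are small.

For a fixed small $r$ and all small $\epsilon$, the sector is therefore mapped into itself, $v_2$ tends geometrically to zero, and each step strictly lowers $s$. Trials with smaller factors are still rejected there.

The limiting orbit enters the limiting sector, up to reflection, after finitely many steps. The actual orbit therefore enters $\Sigma_\epsilon$, up to reflection, and tends to the cycle formed by $\zeta_\epsilon$ and its mirror image. Neither point is stationary, since $d>0$.

*5) The probability.* Because $\log10/\log2$ is irrational, the numbers $2^j10^{l/2}$ are dense in $(0,\infty)$. We can therefore choose $j$ and $\bar\Lambda$ so that, for $\alpha=\frac52\bar\Lambda$, the angle $\bar\xi$ is as close as we please to $\operatorname{arccot}(\sqrt2/5)$. This angle lies in $(\pi/3,\pi/2)$ and corresponds to $\bar t^{\,2}=\bar\Lambda/5$.

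Conditions (5.6) and (5.7) then hold for all $\alpha$ in an open interval. As $\alpha$ is a nondegenerate normal variable, this interval has positive probability. For every $\eta$ with $\alpha$ in the interval, the run is trapped for all sufficiently small $\epsilon$ in the subsequence. Fatou's lemma gives $\liminf\pi(\epsilon)>0$ along the subsequence. The original sequence was arbitrary, so the theorem follows. ∎

On the cycle just constructed, $s$ exceeds its value at $(x,t)=(0,0)$ by

$$A_2\epsilon^2\bigl[(t_*^2+\alpha)^2-\alpha^2\bigr]+o(\epsilon^2),$$

which is of the order of the noise variance. Successive values of $s$ and successive fitted curves nevertheless agree in the limit. A stopping rule based on either would report convergence.

In conclusion, for runs that stay in compact sets, the sufficient decrease test is unnecessary for almost all models. For the fixed models of Section 4 and almost all observations, it is needed only to prevent label switching. We have not estimated the constant $\beta$ in (1.4), nor treated step lengths found by interpolation. Theorem 3 also leaves open the case in which several free amplitudes are iterated together with the positions instead of being eliminated.

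## REFERENCES

1. R. R. Meyer, "Theoretical and Computational Aspects of Nonlinear Regression," in *Nonlinear Programming* (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, pp. 465-486.

2. D. W. Marquardt, "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," J. SIAM, 11 (1963), pp. 431-441.

3. K. Levenberg, "A Method for the Solution of Certain Non-Linear Problems in Least Squares," Quart. Appl. Math., 2 (1944), pp. 164-168.

4. W. H. Press, S. A. Teukolsky, W. T. Vetterling and B. P. Flannery, *Numerical Recipes*, 3rd ed., Cambridge University Press, 2007, Section 15.5.

5. X. Wang, J. Barthélemy and J. Taylor, "Scalable Levenberg-Marquardt Training Framework for Deep Learning," arXiv:2610.22925, 2026.

6. H. O. Hartley, "The Modified Gauss-Newton Method for the Fitting of Non-Linear Regression Functions by Least Squares," Technometrics, 3 (1961), pp. 269-280.

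7. D. M. Bates and D. G. Watts, *Nonlinear Regression Analysis and Its Applications*, Wiley, 1988.

8. J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, 1983.

9. Y. Yuan, "An Example of Non-Convergence of Trust Region Algorithms," in *Advances in Nonlinear Programming*, Kluwer, 1998, pp. 205-215.

10. M. R. Osborne, "Nonlinear Least Squares: the Levenberg Algorithm Revisited," J. Austral. Math. Soc. Ser. B, 19 (1976), pp. 343-357.

11. J. J. Moré, "The Levenberg-Marquardt Algorithm: Implementation and Theory," Lecture Notes in Mathematics 630, Springer, 1978, pp. 105-116.

12. E. Bergou, Y. Diouane and V. Kungurtsev, "Convergence and Complexity Analysis of a Levenberg-Marquardt Algorithm for Inverse Problems," arXiv:2004.03005, 2020.

13. V. Torczon, "On the Convergence of Pattern Search Algorithms," SIAM J. Optim., 7 (1997), pp. 1-25.

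14. D. Cortild and C. Cartis, "From Worst-Case to Smoothed Complexity in Continuous Optimization," arXiv:2611.14282, 2026.

15. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

16. T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," J. Statist. Phys., 65 (1991), pp. 579-616.

17. D. Cox, J. Little and D. O'Shea, *Using Algebraic Geometry*, 2nd ed., Springer, 2005.

18. J. Chen, "Optimal Rate of Convergence for Finite Mixture Models," Ann. Statist., 23 (1995), pp. 221-233.

19. G. H. Golub and V. Pereyra, "The Differentiation of Pseudo-Inverses and Nonlinear Least Squares Problems Whose Variables Separate," SIAM J. Numer. Anal., 10 (1973), pp. 413-432.

20. L. Kaufman, "A Variable Projection Method for Solving Separable Nonlinear Least Squares Problems," BIT, 15 (1975), pp. 49-57.

21. E. D. Sontag, "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification," J. Nonlinear Sci., 12 (2002), pp. 553-583.
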